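# Ending a Match: The Price of Commitment in Random Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In the matching market of Agarwal, Cole and Tao, $n$ agents arrive at each step, live for $T$ steps, and receive uniformly random proposals. Matches are irrevocable, and in large markets the best achievable loss per agent is $\Theta(T\sqrt T)$. We ask how much of this loss is due to irrevocability.

We allow agents to end a match and return to the pool, and we count their shortfalls step by step. For large $T$, $n\ge T$, and any horizon of at least $T$ steps, the optimal expected loss per agent is $\Theta(T\log^2T)$. It is achieved by accepting every proposal and separating according to a public calendar. The lower bound holds even for a central planner, and its proof counts the spanning trees of a graph formed by the current couples.

In the same regime, limiting the average number of partners to a sufficiently large constant $r$ makes the optimal loss $T^{1+\Theta(1/r)}$. Our upper bounds also hold for the original loss measure, which nets an agent's gains against its shortfalls. For that measure our lower bound is $\Omega(T)$. We do not consider incentives.

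## 1 Introduction

What does a market lose by making its matches permanent? Agarwal, Cole and Tao [ACT21] study agents who have values in $[T,2T)$, live for $T$ steps, and see one random proposal per step. An agent who searches for $a$ steps forgoes about $aT$ utility. It can expect to find a partner whose value is within about $T/a$ of its own, and that gap then costs $T^2/a$ over a lifetime. The two costs balance at $T\sqrt T$, and they prove that this is the optimal loss in large markets.

Jobs, leases and marriages can all be ended. This suggests the following question.

> If agents may end a match and search again, how small can the loss be made?

At first sight separation is useless. An agent who leaves a partner keeps nothing from its earlier search, and its next proposal is again a random member of the pool.

However, separations determine who is in the pool. If many couples from one narrow range of values separate at the same moment, then for one step most of the pool lies in that range, and random proposals are good proposals. We show that a calendar of such moments reduces the loss to $O(T\log^2T)$ when $n\ge T$. Each agent then loses the equivalent of $O(\log^2T)$ steps of its life, in place of $\sqrt T$ steps. Under this strategy nobody ever rejects a proposal.

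The two logarithms have separate causes. Couples must be refined through $\log T$ scales of value, and these scales take turns using a single pool. Our main technical result is that no strategy avoids the second logarithm when shortfalls are counted step by step. This is not evident, since a planner could fill the pool with agents from many scales at once, or borrow well-matched agents as temporary partners. We handle all such strategies with one potential, the logarithm of a spanning tree count. A round of separations and random proposals lowers it by at most a constant in expectation, however many agents take part.

**Roadmap.** Section 2 defines the market and Section 3 states the results. Section 4 collects preliminaries. The lower bound is proved in Section 5 and the upper bound in Section 6. Section 7 treats bounded numbers of partners and the original loss measure, and Section 8 lists open problems. Three calculations are deferred to the appendix.

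### 1.1 Related Work

The bounds in [ACT21] hold with high probability over polynomial horizons. Their $\Omega(T\sqrt T)$ bound requires $n=\Omega(T\log n)$, and their $O(T\sqrt T)$ bound requires $n=\Omega(T^3\log^3n)$. Our bounds are in expectation.

Match dissolution is a standard topic in search theory. It is exogenous in Shimer and Smith [SS00] and Smith [Smi06], and it is chosen by the agents in Diamond and Maskin [DM79] and Burdett, Imai and Wright [BIW04]. These works analyze steady states.

The closest idea to our strategy is due to Shimer and Smith [SS]. They show that with heterogeneous agents a planner's optimal policy can be nonstationary, because matching decisions affect whom the other searchers meet. Our calendar exploits the same externality at many scales. We are not aware of earlier bounds on the rate that can be achieved in this way.

Other work gives the planner control of the meetings themselves. Immorlica et al. [ILMW21] design the meeting rates between types. In Kanoria's dynamic spatial matching [Kan21, Kan26], the planner chooses each partner. Our nested intervals follow the hierarchical decompositions used in [Kan21] and in static random matching [AKT84]. In our setting the planner can influence the meetings only through the membership of the pool.

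Log-determinant potentials are a familiar tool for analyzing low-rank updates. The key inequality behind ours is the spanning tree bound of Grone and Merris [GM88], which we reprove in the weighted form we need.

## 2 The Model

The market starts empty. Each step $t=1,2,\dots$ has six phases.

1. $n$ single agents arrive. Independently, each is equally likely to be a man or a woman, and has a value $v_i$ uniform on $\{T,\dots,2T-1\}$.
2. Any couples may separate, and their members become single.
3. The *pool* consists of all single agents. Its men and women are paired by a uniformly random maximum matching. Each pair is a *proposal*.
4. A proposal that both agents accept becomes a couple.
5. Each agent receives utility $u_i(t)$, which is its partner's value, or $0$ if it is single.
6. The agents who arrived at step $t-T+1$ die. Their surviving partners become single.

This is the market of [ACT21], except that couples may separate and an agent whose match ends returns to the pool. A *strategy* is any randomized rule that makes the decisions in phases 2 and 4 from the entire history so far.

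**Measuring the loss.** As in [ACT21], the benchmark is a partner of one's own value throughout one's life. Over a horizon of $\tau$ steps, the *average loss* is

$$\frac1{n\tau}\,E\sum_i\sum_{t\le\tau}\big(v_i-u_i(t)\big)^+,$$

where $t$ ranges over the steps at which $i$ is alive. The *average net loss* takes the positive part after summing over $t$. It is the measure used in [ACT21], and it is never larger than the average loss.

With one partner per lifetime, the two measures agree within a factor of 2. Indeed, suppose agents with $v_i\ge v_j$ are together for $d$ steps. Their total loss is $(v_i+v_j)(T-d)+(v_i-v_j)d$, and the net loss of $i$ alone is $v_i(T-d)+(v_i-v_j)d$.

The *average number of partners* is $2/(n\tau)$ times the expected number of couples formed by step $\tau$.

Call $x_i=(v_i-T)/T\in[0,1)$ the *position* of agent $i$. The *cost* of step $t$, measured in phase 5, is

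$$\ell_t=\sum_{\text{couples }\{i,j\}}|x_i-x_j|+\#\{\text{single agents}\}.$$

The total loss in step $t$ lies between $T\ell_t$ and $2T\ell_t$.

## 3 Results

Throughout, $T\ge T_0$ for an absolute constant $T_0$, and $\tau\ge T$. All implied constants are absolute.

**Theorem 3.1.** For every $n\ge1$, every strategy has average loss $\Omega\big(T(\log^2T+\sqrt{T/n})\big)$.

**Theorem 3.2.** For every $n\ge1$, there is a strategy that accepts every proposal and has average loss $O\big(T\log^2T\cdot(1+\sqrt{T/n})\big)$.

Thus the optimal average loss is $\Theta(T\log^2T)$ when $n\ge T$, and it is determined within a factor $O(\log^2T)$ for every $n$. A constant number of partners already gives a polynomial improvement on $T\sqrt T$.

**Theorem 3.3.** Suppose $n\ge T$.

(a) For every integer $K\ge1$, some strategy has $O(K)$ partners on average and average loss $O(K^2\,T^{1+1/(K+1)})$.

(b) Every strategy with at most $r$ partners on average has average loss $\Omega(T^{1+1/(2r+1)})$.

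**Theorem 3.4.** Suppose $n\ge T$. The optimal average net loss is $\Omega(T)$ and $O(T\log^2T)$.

## 4 Preliminaries

If the pool has $m$ men and $w$ women, then a given man and woman in it are paired with probability $1/\max\{m,w\}$.

For a set $J$ of positions, let $D(J)$ be the number of living men in $J$ minus the number of living women in $J$. Write $D=D([0,1))$.

**Lemma 4.1.** If an arrival lies in $J$ with probability $p$, then $E|D(J)|\le\sqrt{nTp}$ at all times. In phase 5 of step $t$, $E|D|\ge\sqrt{n\min\{t,T\}/3}$.

*Proof.* The first bound holds because $E\,D(J)^2\le nTp$. For the second, $D$ is a sum of $n\min\{t,T\}$ independent signs. Hence $ED^4\le3(ED^2)^2$, and Hölder's inequality gives $E|D|\ge(ED^2)^{3/2}/(ED^4)^{1/2}$. ∎

**Spanning trees.** Let $G$ be a weighted multigraph on a vertex set $V$ with a distinguished root. We ignore loops. Let $\mathcal T(G)$ be the sum, over spanning trees, of the product of their edge weights, and let

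$$Q_G(f)=\sum_{e=uv}w_e\,(f(u)-f(v))^2.$$

By the matrix-tree theorem, $\mathcal T(G)=\det Q_G$, where the form is restricted to functions vanishing at the root. On positive definite forms, $\ln\det$ is increasing and concave.

Suppose each agent $i$ in a set $A$ is placed at a vertex $z_i\in V$. The graph $\mathrm{cl}(A)$ has an edge $z_iz_j$ of weight $1/|A|$ for each pair of agents in $A$. Its form is $q_A(f)=\sum_{i\in A}(f(z_i)-\bar f_A)^2$, where $\bar f_A$ is the mean of the $f(z_i)$. For disjoint nonempty $A$ and $B$,

$$q_{A\cup B}(f)=q_A(f)+q_B(f)+\frac{|A||B|}{|A|+|B|}(\bar f_A-\bar f_B)^2.\tag{1}$$

**Lemma 4.2.** Let $\nu$ be a weighted graph on the agents of $A$ in which every agent has weighted degree at most 1. Regard it as a graph on $V$. Then for every $G$,

$$\mathcal T(G+\mathrm{cl}(A))\ge\mathcal T(G+\nu)/e.$$

*Proof.* Group the spanning trees by the forest $F$ of edges they take from $G$. It suffices to show $\mathcal T(\nu/F)\le e\,\mathcal T(\mathrm{cl}(A)/F)$, where $/F$ denotes contraction.

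Let the components of $F$ contain $p_1,\dots,p_k$ agents of $A$. We may assume that $k\ge2$ and that every $p_a>0$, for otherwise the two counts are equal. The graph $\mathrm{cl}(A)/F$ has weights $p_ap_b/|A|$, so Cayley's formula gives $\mathcal T(\mathrm{cl}(A)/F)=\prod_ap_a/|A|$.

Let $\mathcal L$ be the Laplacian of $\nu/F$, and let $P=\mathrm{diag}(p_a)$. The matrix $P^{-1/2}\mathcal LP^{-1/2}$ is positive semidefinite and singular, with trace at most $k$. The product of its $k-1$ largest eigenvalues is the sum of its principal minors of order $k-1$, which is $\mathcal T(\nu/F)\,|A|/\prod_ap_a$. By the arithmetic-geometric mean inequality, this is at most $(k/(k-1))^{k-1}<e$. ∎

**Lemma 4.3.** Suppose $G$ joins every two vertices with weight at least $|V|$. Pair the men and women of $A$ as in phase 3. Let $G'$ consist of $G$, a unit edge for each pair, and $\mathrm{cl}(A')$, where $A'$ is the set of unpaired agents. Then

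$$E\ln\mathcal T(G')\ge\ln\mathcal T(G+\mathrm{cl}(A))-4.$$

The proof is in Appendix A.1.

## 5 Lower Bound on the Loss for Any Strategy

We place the agents on a binary tree of depth about $\log T$, draw an edge for each couple, and count spanning trees. Each new arrival raises the logarithm of this count by roughly an effective resistance. If the cost is small, then few couples span long distances, and the resistance is large. Lemmas 4.2 and 4.3 show that the strategy can undo only a constant amount per step. So the cost cannot remain small.

Deaths are the remaining obstacle. They remove agents as fast as arrivals add them, and could cancel the entire increase. We therefore move each agent toward the root as its death approaches. Removing agents from the root is cheap, and we show that the moves are cheap too.

### 5.1 The Potential

Since $\ell_t\ge|D|$, Lemma 4.1 shows that the average loss is $\Omega(T\sqrt{T/n})$. This proves Theorem 3.1 when $n<\sqrt T$. From now on we assume $n\ge\sqrt T$, and we prove

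$$\frac1\tau\sum_{t\le\tau}E\ell_t=\Omega(n\log^2T).\tag{2}$$

We will choose an integer constant $\Lambda\ge2$, then a constant $M$, and then $T_0$. The letters $c$ and $C$ denote positive constants that do not depend on $\Lambda$ or $M$. Set

$$K=\lfloor\tfrac1{10}\log_2T\rfloor,\qquad\theta=\lfloor K/M\rfloor,\qquad h=n\theta.$$

Let $V$ be the binary tree of dyadic subintervals of $[0,1)$ of depths $0,\dots,K$. Write $\mathrm{mid}\,J$ for the midpoint of $J$. For large $T$ we have $\theta\ge1$, $2^K\theta<T$, and $|V|^3\le h/\Lambda$.

The *base graph* $H$ has an edge of weight $h$ between each vertex and its parent. It also has an edge of weight $|V|$ between every two vertices.

**Rounding.** For $\xi\in[0,1)$, let $y_i$ be the midpoint of the leaf containing $(x_i+\xi)/2$. Averaged over $\xi$, the distance $|y_i-y_j|$ equals $|x_i-x_j|/2$. So it suffices to prove (2) for each fixed $\xi$, with $\ell_t$ computed from the $y_i$. We do this for the rest of the section. The $y_i$ are independent, and each takes any given value with probability at most $3\cdot2^{-K}$.

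**Placing the agents.** Choose $\omega$ uniformly from $\{0,\dots,2^K\theta-1\}$, independently of the market. For $1\le k\le K$, a *$k$-window* is a block of $2^k\theta$ consecutive steps whose first step is congruent to $\omega$ modulo $2^k\theta$. These windows are nested.

The *depth* of a living agent at step $t$ is the number of $k$ for which $t$ and the agent's last step lie in different $k$-windows. The agent is placed at the vertex $z_i$ of that depth containing $y_i$. The following facts are immediate from the nesting.

- **(F1)** A new arrival has depth $K$. An agent in its last step is at the root.
- **(F2)** Depths depend only on arrival times and on $\omega$. For $j<K$, at most $2^{j+1}h$ agents have depth $j$.
- **(F3)** Let $k^*$ be the largest $k$ such that a $k$-window begins at step $t$, or $0$ if there is none. Every agent surviving from step $t-1$ to step $t$ had depth at least $k^*$. Only agents of depth exactly $k^*$ move, and they move to ancestors.

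The graph of a configuration consists of $H$, a unit edge $z_iz_j$ for each couple, and $\mathrm{cl}(A)$ for the set $A$ of singles. The potential $\Psi$ is $\ln\mathcal T$ of this graph. Let $\Psi_t$ be its value in phase 5 of step $t$, and put $\Psi_0=\ln\mathcal T(H)$ and $\ell_0=0$.

We pass from $\Psi_{t-1}$ to $\Psi_t$ by six operations: deaths, relocation, arrivals, separations, proposals, and rejections. The proposal operation treats every proposal as a couple, and the rejection operation dissolves those that were not accepted.

By Lemma 4.2, dissolving any set of couples lowers $\Psi$ by at most 1. With Lemma 4.3, the last three operations together lower $E\Psi$ by at most 6. We now consider the first three.

### 5.2 Deaths

**Lemma 5.1.** Deaths lower $\Psi$ by at most $1+\ln(1+K/\theta)$.

*Proof.* First dissolve the couples that have a dying member. This lowers $\Psi$ by at most 1.

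The at most $n$ dying agents are now singles at the root. Let $A$ be the other singles, and let $Q$ be the form after the deletion. If $A$ is empty, the deletion changes nothing. Otherwise, by (1), it subtracts a rank-one form that is at most $n(\bar f_A-f(\text{root}))^2$.

Cauchy–Schwarz along a tree path gives $(f(u)-f(\text{root}))^2\le KQ(f)/h$ for every vertex $u$. So the determinant falls by a factor of at most $1+nK/h=1+K/\theta$. ∎

After the deaths, the sum of $|y_i-y_j|$ over couples, plus the number of singles, is at most $\ell_{t-1}+n$.

### 5.3 Relocation

We use smoothed indicators of the dyadic intervals. For $I\in V$ of depth $k\ge1$, define

$$\gamma_I(y)=\varphi\big(2^{k+1}\mathrm{dist}(y,\mathbb R\setminus I)\big),\qquad\varphi(a)=\max\Big\{0,\;1+\frac{\log_2a}{\Lambda}\Big\},\quad\varphi(0)=0.$$

Put $g_I(J)=\gamma_I(\mathrm{mid}\,J)$. Then $g_I(I)=1$, and $g_I$ vanishes outside the subtree of $I$. The function $\gamma_I$ takes values in $[0,1]$ and is $2^{\Lambda+k+1}$-Lipschitz. Let

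$$O_I=\sum_{J\in V,\;J\subseteq I}\ \operatorname*{avg}_{y\in J}\big(\gamma_I(y)-g_I(J)\big)^2,$$

where each average is over the leaf midpoints in $J$.

**Claim 5.2.** $O_I\le C/\Lambda$.

The proof is in Appendix A.2.

**Lemma 5.3.** Relocation lowers $E\Psi$ by at most

$$\frac{CK}{\Lambda\theta}+\frac{C\,2^\Lambda(E\ell_{t-1}+n)}{\theta h}.$$

*Proof.* Let $Q$ and $Q'$ be the forms before and after relocation. Let $U$ be the set of vertices of depth at most $k^*$. By (F3), agents move only within $U$, so the matrices of $Q$ and $Q'$ have the same principal block on $V\setminus U$. Hence

$$\det Q/\det Q'=\det S/\det S',$$

where $S$ and $S'$ are the Schur complements onto $U$. That is, $S(g)=\min\{Q(f):f|_U=g\}$, and likewise for $S'$.

The form $S'$ dominates that of the tree on $U$ with edge weights $h$. Therefore $\det S'\ge h^{|U|-1}$.

The restrictions to $U$ of the functions $g_I$, for non-root $I\in U$, form a unitriangular basis of the functions vanishing at the root. Hadamard's inequality gives $\det S\le\prod_IQ(g_I)$. So the decrease in $\Psi$ is at most

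$$\sum_{k=1}^{k^*}\ \sum_{I\text{ of depth }k}\frac{Q(g_I)-h}{h}.\tag{3}$$

Fix $\omega$ and $k\le k^*$. We bound the contributions to $Q(g_I)$ for $I$ of depth $k$.

*The base graph.* The tree edge above $I$ contributes $h$. For a child $J'$ of a vertex $J\subseteq I$,

$$(g_I(J')-g_I(J))^2\le2\operatorname*{avg}_{y\in J'}\Big[(\gamma_I(y)-g_I(J'))^2+(\gamma_I(y)-g_I(J))^2\Big].$$

So the tree edges below $I$ contribute at most $6hO_I$. The remaining edges of $H$ contribute at most $|V|^3\le h/\Lambda$.

*The singles.* Their contribution is at most $\sum_{i\text{ single}}g_I(z_i)^2$. Summed over the $I$ of depth $k$, this is at most the number of singles.

*The couples.* Let $e_I(i)=(\gamma_I(y_i)-g_I(z_i))^2$. A couple $\{i,j\}$ contributes at most

$$3(\gamma_I(y_i)-\gamma_I(y_j))^2+3e_I(i)+3e_I(j).$$

Summed over the $I$ of depth $k$, the first term is at most $6\min\{1,(2^{\Lambda+k+1}|y_i-y_j|)^2\}$.

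By (F3), every agent has depth at least $k$, so $e_I(i)=0$ unless $z_i\subseteq I$. Also, $e_I(i)=0$ for agents of depth $K$. By (F2) and the bound $3\cdot2^{-K}$ on the leaf probabilities, the sum of $e_I(i)$ over all surviving agents has expectation at most $6hO_I$.

Now average over $\omega$. The event $k\le k^*$ has probability $1/(2^k\theta)$ and is independent of the market. By Claim 5.2, the expectation of (3) is at most

$$\sum_{k=1}^K\frac1{2^k\theta h}\Big(\frac{C2^kh}{\Lambda}+E\,\#\{\text{singles}\}+6E\sum_{\text{couples}}\min\{1,(2^{\Lambda+k+1}|y_i-y_j|)^2\}\Big).$$

The lemma follows because $\sum_k2^{-k}\min\{1,(2^ka)^2\}\le4a$ for all $a\ge0$. ∎

### 5.4 Arrivals

For a leaf midpoint $y$, define $f_y(J)=-\ln\big(|\mathrm{mid}\,J-y|+2^{-K}\big)$.

**Claim 5.4.** Let $y,y'$ be the rounded positions of two arrivals, and let $z,z'$ be their leaves. Then $E[f_y(z)-f_y(z')]\ge K/2$. Moreover, for all fixed $J,J'\in V$,

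$$E\,(f_y(J)-f_y(J'))^2\le C\,|\mathrm{mid}\,J-\mathrm{mid}\,J'|.$$

The proof is in Appendix A.3.

**Lemma 5.5.** Arrivals raise $E\Psi$ by at least

$$\frac{cK}{\theta}-\frac{C\,E\ell_{t-1}}{\theta h}.$$

*Proof.* Let $Q$ be the form before the arrivals. Group the arrivals into $\lfloor n/2\rfloor$ disjoint pairs, in their order of indexing. By (1), the form after the arrivals dominates

$$Q'(f)=Q(f)+\tfrac12\sum_{\text{pairs }(z,z')}(f(z)-f(z'))^2.$$

By concavity,

$$\ln\det Q'-\ln\det Q\ge\operatorname{tr}\big(Q'^{-1}(Q'-Q)\big)=\tfrac12\sum_{\text{pairs}}R(z,z'),$$

where $R(z,z')=\max_f\,[\,2(f(z)-f(z'))-Q'(f)\,]$ is the effective resistance in $Q'$.

Fix one pair, and let $y=\mathrm{mid}\,z$. Its own edge contributes at most $K^2\le h$ to $Q'(f_y)$. All other edges are independent of $y$. So by Claim 5.4, their expected contribution is at most $C$ times their expected total weighted length, where the length of an edge is the distance between the midpoints of its ends.

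The weighted length of $H$ is at most $hK+h$. By (F2),

$$\sum_i|y_i-\mathrm{mid}\,z_i|\le\sum_{j<K}2^{j+1}h\cdot2^{-j-1}=hK.$$

Hence the couples and singles have weighted length at most $\ell_{t-1}+n+hK$. The other new pairs add at most $n$. Therefore

$$EQ'(f_y)\le C(hK+E\ell_{t-1}).$$

Take $f=\alpha f_y/h$, where $\alpha=1/(2C)$ for this constant $C$. We obtain

$$ER(z,z')\ge\frac{\alpha K}{2h}-\frac{\alpha E\ell_{t-1}}{2h^2}.$$

Summing over the pairs and using $h=n\theta$ proves the lemma. ∎

### 5.5 Completing the Bound

*Proof (of Theorem 3.1).* Adding the bounds for the six operations gives

$$E\Psi_t-E\Psi_{t-1}\ge\Big(c-\frac C\Lambda\Big)\frac K\theta-\ln\Big(1+\frac K\theta\Big)-7-\frac{C2^\Lambda(E\ell_{t-1}+n)}{n\theta^2}.$$

Choose $\Lambda$ so that $C/\Lambda\le c/2$. Then choose $M$ so that $ca/2-\ln(1+a)-7\ge2$ for all $a\ge M$. As $K/\theta\ge M$,

$$E\Psi_t-E\Psi_{t-1}\ge2-\frac{C2^\Lambda(E\ell_{t-1}+n)}{n\theta^2}.\tag{4}$$

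The edges outside $H$ have total weight at most $nT/2$. Also, $(f(u)-f(v))^2\le2KQ_H(f)/h$ for all $u,v$. So the form of every configuration is at most $(1+KT)Q_H$, and

$$\Psi_\tau-\Psi_0\le|V|\ln(1+KT)\le T\le\tau.$$

Summing (4) over $t\le\tau$ now yields

$$\frac1\tau\sum_{t\le\tau}E\ell_t\ge n\Big(\frac{\theta^2}{C2^\Lambda}-1\Big).$$

Since $\theta=\Theta(\log T)$, this is (2). ∎

## 6 Upper Bound on the Loss when Using the Calendar Strategy

The strategy has two integer parameters, $K\ge1$ and $1\le s\le T$. Put $b=4s$. A *cell of depth $k$*, for $0\le k\le K$, is an interval $[jb^{-k},(j+1)b^{-k})\subseteq[0,1)$. The *cell of a couple* is the smallest cell containing both positions, and the couple's *depth* is the depth of that cell.

**The Calendar Strategy.** Time is divided into rounds of $s$ steps. For each round, the calendar independently picks a uniform $k\in\{0,\dots,K-1\}$ and then a uniform cell $I$ of depth $k$.

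- In the first step of the round, the couples whose cell is exactly $I$ separate.
- In the first $s-1$ steps, a proposal is accepted exactly when both agents lie in the same child of $I$.
- In the last step, every proposal is accepted.

When $s=1$, every proposal is accepted. In all cases an agent needs to know only the calendar, its own value, and the value of its current or proposed partner.

For intuition, take $s=1$. A couple of depth $k$ waits about $K4^k$ steps to be called and costs at most $4^{-k}$ per step. A call should increase its members' depth with constant probability, so each of the $K$ depths costs about $K$. The proof must also account for imbalances within cells, and for outsiders in the pool, who undo the progress of the agents they meet.

**Theorem 6.1.** The calendar strategy has average loss

$$O\big(T\,[K^2b\,(1+\sqrt{T/n})+Tb^{-K}]\big),$$

and its average number of partners is $O(K(1+\sqrt{T/n}))$.

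### 6.1 Progress in One Round

At the start of a round, let $S$ be the number of singles and $N_k$ the number of couples of depth $k$. Define

$$W=\sum_{k<K}b^{-k}N_k,\qquad\Phi=\sum_{k<K}(K-k)N_k,\qquad Z=S+2ns,\qquad\rho=b(n+\sqrt{nT}).$$

The last step of the preceding round left only $|D|$ agents single, and deaths then added at most $n$. By Lemma 4.1, $ES\le EZ\le\rho$.

Suppose $N$ couples separate in this round. Their members are *insiders* until they next match or die. Every other agent in the pool is an *outsider*. At most $Z$ spells as an outsider occur in the round: $S$ are under way initially, and arrivals and deaths each start at most $ns$.

Let $m_J$ and $w_J$ be the initial numbers of male and female insiders in a child $J$ of $I$, and let $\Delta=\sum_J|m_J-w_J|$. A *success* is a match between two insiders in the same child. Let $G$ be the number of successes in the round.

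**Lemma 6.2.** Conditional on $I$ and on the history before the round, $EG\ge(N-\Delta-4Z)/6$.

*Proof.* At a given step, let $m'_J$ and $w'_J$ count the remaining insiders, and put $B=\sum_J\min\{m'_J,w'_J\}$. Initially $B=N-\Delta/2$.

Before the last step, every match between two insiders is a success. Each success, each match of an insider with an outsider, and each death lowers $B$ by at most 1. So at every pairing in the round,

$$B\ge N-\Delta/2-G-Z-ns\ge N-\Delta/2-G-3Z/2.$$

Each side of the pool has at most $N+Z$ agents. The conditional expected number of successes in the step is therefore at least

$$\frac{\sum_Jm'_Jw'_J}{N+Z}\ge\frac{B^2}{b(N+Z)}\ge\frac{2B-N-Z}{b}.$$

Taking expectations and summing over the $s=b/4$ steps gives $EG\ge(N-\Delta-2EG-4Z)/4$. Rearranging proves the lemma. ∎

### 6.2 Bound on the Imbalance

**Lemma 6.3.** $E[N-\Delta]\ge(EW/3-3\rho)/K$.

*Proof.* Let $I$ have depth $k$, and let $J$ be a child of $I$. A couple of depth greater than $k$ contributes zero to $D(J)$. Hence $m_J-w_J$ equals $D(J)$ minus the signed count of agents in $J$ who are single or in couples of depth less than $k$. Consequently,

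$$\sum_{I\text{ of depth }k}\Delta(I)\le\sum_{J\text{ of depth }k+1}|D(J)|+S+2\sum_{j<k}N_j.$$

Each $I$ of depth $k$ is chosen with probability $b^{-k}/K$, independently of the past. Multiply the last inequality by $b^{-k}$, sum over $k$, and take expectations.

By Lemma 4.1 and Cauchy–Schwarz, the first term gives at most

$$\sum_kb^{-k}\sqrt{b^{k+1}nT}\le2\sqrt{bnT}\le\rho.$$

The second gives at most $2\rho$. The third gives at most $2EW/(b-1)\le2EW/3$. Thus $E\Delta\le(2EW/3+3\rho)/K$, while $EN=EW/K$. ∎

### 6.3 Bounding the Loss

*Proof (of Theorem 6.1).* Calling a cell of depth $k$ removes $N(K-k)$ from $\Phi$. At most $N$ new couples consist of two insiders. Each of these adds at most $K-k$, and each success adds at most $K-k-1$. At most $Z$ other couples are formed, and each adds at most $K$. Deaths do not increase $\Phi$.

So $\Phi$ increases by at most $KZ-G$ during the round. By Lemmas 6.2 and 6.3, its expected increase is at most

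$$K\rho+\frac{2\rho}3-\frac{EW/3-3\rho}{6K}\le3K\rho-\frac{EW}{18K}.$$

Since $\Phi$ starts at zero and is nonnegative, the average of $EW$ over any initial sequence of rounds is at most $54K^2\rho$.

In any step of a round, the couples that have lasted since the start of the round cost at most $W+nTb^{-K}$. At most $2N+Z$ other agents are alive, and each costs at most 1. As $EN\le EW$, the average expected cost per step is $O(K^2\rho+nTb^{-K})$.

At most $N+Z$ couples form in a round. The average expectation of this quantity is $O(K\rho)$, which is $O(K(n+\sqrt{nT}))$ per step.

Finally, since $\tau\ge s$, extending the horizon to a whole number of rounds at most doubles it. ∎

*Proof (of Theorems 3.2 and 3.3(a)).* For the first, take $s=1$ and $K=\lceil\log_4T\rceil$. For the second, take $s=\lceil T^{1/(K+1)}\rceil$. ∎

The calendar is independent of the market. So, by averaging, for each $n$, $T$ and $\tau$ some fixed calendar achieves the loss in Theorem 3.2.

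## 7 Few Partners, and the Net Loss

Both remaining lower bounds rest on the fact that young agents rarely receive very close proposals, whatever the pool contains. Let $\delta=1/500$.

**Lemma 7.1.** Let $n\ge T$, and let $a$ be an integer with $1\le a\le\delta T$. Call an agent *$a$-lucky* if, by step $\tau$ and within its own first $a$ steps, it is paired with an agent whose position is within $\delta/a$ of its own. Under any strategy, the expected number of $a$-lucky agents is at most $n\tau/20$.

*Proof.* Cover $[0,1)$ by at most $T$ disjoint half-open intervals of length $\delta/a$. Fix a step, and call an agent young if it is in its first $a$ steps.

The number $X_j$ of young agents in the $j$th interval is binomial with mean at most $2\delta n$. Hence $X=\max_jX_j$ satisfies

$$EX\le\ln\sum_jEe^{X_j}\le\ln T+4\delta n.$$

Suppose the pool has $m$ men and $w$ women. Each of them is paired with a young agent within distance $\delta/a$ with probability at most $3X/\max\{m,w\}$. So the expected number of agents who become lucky in this step is at most $6EX\le n/20$. ∎

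*Proof (of Theorem 3.3(b)).* Let the average loss be $LT$. By Theorem 3.1, we may assume $L\ge1$. Put $B=1+\lceil8L/\delta\rceil$.

At least $0.99n\tau$ agents arrive by step $\tau-\delta T$. Fix an integer $j\ge0$ with $B^{j+1}\le\delta T$. Suppose one of these agents is not $B^j$-lucky and forms no couple during steps $B^j+1,\dots,B^{j+1}$ of its life. Throughout those steps it is single, or more than $\delta B^{-j}$ from its partner. Sharing each couple's cost equally, this agent contributes at least $(B-1)\delta/2\ge4L$ to $\sum_t\ell_t$.

Since $E\sum_t\ell_t\le Ln\tau$, the expected number of such agents is at most $n\tau/4$. By Lemma 7.1, at least $n\tau/2$ agents in expectation form a couple during this range of ages.

The ranges for different $j$ are disjoint, so $r\ge\frac12\lfloor\log_B(\delta T)\rfloor$. Thus $B\ge(\delta T)^{1/(2r+1)}$, which gives $L=\Omega(T^{1/(2r+1)})$. ∎

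*Proof (of Theorem 3.4).* The upper bound follows from Theorem 3.2. For the lower bound, note that $0\le v_i/(2T)\le1$. So the total net loss is at least

$$\sum_i\frac{v_i}{2T}\sum_t(v_i-u_i(t)).$$

In each step, a single agent contributes at least $T/2$ to this sum, and a couple contributes exactly $T(x_i-x_j)^2/2$. Hence every agent that is not 1-lucky accounts for at least $\delta^2T/4$ in its first step. Lemma 7.1 completes the proof. ∎

## 8 Open Problems

- **Net loss.** With several partners, an agent's gains can offset its shortfalls. We have not closed the gap between $T$ and $T\log^2T$ in Theorem 3.4.
- **Thin markets.** Is the lower bound in Theorem 3.1 tight for every $n<T$?
- **Other freedoms.** Our lower bound uses the rule that the pool consists exactly of the single agents. It does not cover singles who abstain from the pairing, or agents who search while matched.
- **Incentives.** The calendar may ask an agent to leave a partner it would prefer to keep. Can an equilibrium of the market with separations have loss $o(T\sqrt T)$?

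## A Deferred Proofs

### A.1 Random Pairing

*Proof (of Lemma 4.3).* By symmetry, assume $A$ has $m$ men and $w\le m$ women. If $w=0$, nothing changes, so assume $w\ge1$. Let $\bar G$ be the graph whose weights are the expected weights of $G'$. We first compare $\bar G$ with $G+\mathrm{cl}(A)$, and then compare $G'$ with $\bar G$.

Fix $f$. Let $\mu_1,\sigma_1^2$ be the mean and variance of $f(z_i)$ over the men, and let $\mu_2,\sigma_2^2$ be those over the women. The pairs contribute $w(\sigma_1^2+\sigma_2^2+(\mu_1-\mu_2)^2)$ to $Q_{\bar G}(f)$. The unpaired men are a uniform sample of size $m-w$, and they contribute at least $(m-w-1)\sigma_1^2$. By (1),

$$q_A(f)\le m\sigma_1^2+w\sigma_2^2+w(\mu_1-\mu_2)^2.$$

Thus $Q_{\bar G}(f)\ge Q_{G+\mathrm{cl}(A)}(f)-\sigma_1^2$. Moreover,

$$\sigma_1^2\le\tfrac14(\max f-\min f)^2\le\frac{Q_G(f)}{4|V|}.$$

It follows that

$$\ln\mathcal T(\bar G)\ge\ln\mathcal T(G+\mathrm{cl}(A))+|V|\ln\Big(1-\frac1{4|V|}\Big)\ge\ln\mathcal T(G+\mathrm{cl}(A))-1.$$

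Next, merge parallel edges. Let $w_e$ and $\bar w_e$ be the weights of $e=uv$ in $G'$ and $\bar G$. We claim that $\operatorname{Var}w_e\le3\bar w_e$.

The random part of $w_e$ is a sum of three terms. Two count the pairs with the man at one end of $e$ and the woman at the other. These are hypergeometric, so their variances are at most their means.

The third term is present when $l=m-w\ge2$. It equals $l_ul_v/l$, where $l_u$ and $l_v$ count the unpaired men at $u$ and $v$. The factorial moments for sampling without replacement give

$$E[l_u(l_u-1)l_v(l_v-1)]\le(E\,l_ul_v)^2.$$

Therefore $\operatorname{Var}(l_ul_v)\le E[l_ul_v(l_u+l_v-1)]\le l\,E\,l_ul_v$. So the third term also has variance at most its mean, and the claim follows.

Since $\ln a\ge(a-1)-(a-1)^2/a$ and $w_e\ge|V|$,

$$E\ln\frac{w_e}{\bar w_e}\ge-\frac{\operatorname{Var}w_e}{|V|\,\bar w_e}\ge-\frac3{|V|}.$$

Draw a spanning tree of $\bar G$ with probability proportional to its weight, and let $p_e$ be the probability that it contains $e$. The ratio $\mathcal T(G')/\mathcal T(\bar G)$ is the mean of $\prod_ew_e/\bar w_e$, the product being over the edges of this tree. By Jensen's inequality,

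$$\ln\mathcal T(G')-\ln\mathcal T(\bar G)\ge\sum_ep_e\ln\frac{w_e}{\bar w_e}.$$

As $\sum_ep_e=|V|-1$, the expectation of the right side is at least $-3$. ∎

### A.2 The Smoothed Indicators

*Proof (of Claim 5.2).* Consider the intervals $J\subseteq I$ that lie $i$ levels below $I$. Each is at distance $m|J|$ from the complement of $I$ for some integer $m\ge0$, and each $m$ occurs at most twice.

Almost everywhere, $0\le\varphi'(a)\le C/(\Lambda\max\{a,2^{-\Lambda}\})$. So $\gamma_I$ varies over $J$ by at most

$$\frac{C}{\Lambda\max\{m,2^{i-\Lambda}\}}.$$

If $i>\Lambda$, summing the squares over $m\ge0$ shows that level $i$ contributes at most $C\Lambda^{-2}2^{\Lambda-i}$ to $O_I$.

If $i\le\Lambda$, the intervals with $m\ge1$ contribute at most $C\Lambda^{-2}$ in total. For $m=0$, we use

$$|\gamma_I(y)-g_I(J)|\le\frac1\Lambda\left|\log_2\frac{\mathrm{dist}(y,\mathbb R\setminus I)}{\mathrm{dist}(\mathrm{mid}\,J,\mathbb R\setminus I)}\right|.$$

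The mean square of this logarithm over the leaf midpoints of $J$ is bounded by a constant, because $\int_0^1\ln^2a\,da<\infty$. So each level $i\le\Lambda$ contributes at most $C\Lambda^{-2}$.

Summing over $i$ gives $O_I\le C/\Lambda$. ∎

### A.3 The Logarithmic Test Functions

*Proof (of Claim 5.4).* Write $\varepsilon=2^{-K}$. For any fixed point $x$ and integer $m\ge1$, at most two leaf midpoints $y$ satisfy $|x-y|+\varepsilon\in[m\varepsilon,(m+1)\varepsilon)$. Hence, for every nonnegative decreasing function $\psi$,

$$E\,\psi(|x-y|+\varepsilon)\le6\varepsilon\sum_{m\ge1}\psi(m\varepsilon)\le6\int_0^\infty\psi(a)\,da.\tag{5}$$

Taking $\psi(a)=(-\ln a)^+$ and conditioning on $y'$ gives $Ef_y(z')\le6$. As $f_y(z)=K\ln2$, the first assertion holds for large $K$.

For the second, let $x=\mathrm{mid}\,J$, $x'=\mathrm{mid}\,J'$, and $d=|x-x'|$. With $\psi(a)=\ln^2(1+d/a)$,

$$(f_y(J)-f_y(J'))^2\le\psi(|x-y|+\varepsilon)+\psi(|x'-y|+\varepsilon).$$

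Since $\int_0^\infty\psi(a)\,da=d\int_0^\infty\ln^2(1+1/a)\,da\le Cd$, the assertion follows from (5). ∎
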